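\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath}
\usepackage{amssymb}

\biboptions{sort&compress}

\begin{document}

\begin{frontmatter}

\title{An Energy Identity for Two Noisy Nodes with Competing Time Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hunt, Korniss, and Szymanski determined when two identical, linearly
coupled nodes with local and transmission delays stay synchronized
under white noise, how their fluctuations scale, and how these diverge
at the ends of the synchronizable regime. We derive all of these
results from one energy identity, which comes from the Fourier series
of a square wave. The proof uses neither the roots of the
characteristic equation nor any stability theorem for delay equations.
It also gives the scaling function as an explicit series for every
ratio of the two delays, and shows that the optimal coupling is unique
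when the local delay is non-zero.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Units in a network that try to agree with their neighbors usually act
on outdated information. If they respond weakly, noise drives them
apart. If they respond strongly, their late corrections overshoot
\cite{Hunt2010,Hod2010,Hunt2012}. Hunt, Korniss, and Szymanski
\cite{Hunt2011} studied this trade-off for two linearly coupled nodes
with both a local delay and a transmission delay. Their main result
consists of the exact synchronization threshold, a scaling form for
the steady-state fluctuations, and the singular behavior of the
scaling function at weak coupling and at the threshold.

Without noise, the same threshold appears in St\'ep\'an's book
\cite{Stepan1989}. It has been extended to more delays and to
symmetric delay distributions \cite{Hara1996,Miyazaki1997}, and the
two-node problem was recently revisited in Ref.~\cite{Continelli2026}.
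These works proceed through the characteristic equation, which has
infinitely many complex roots. Its purely imaginary roots are easy to
find. A complete proof along these lines must then account for all the
other roots, by the argument principle or by continuity and the
directions of crossing, and must pass from the location of the roots
to the decay of solutions. The fluctuations require a further
argument. In Ref.~\cite{Hunt2011}, following Hod \cite{Hod2010}, they
are written as a formal double sum over the roots, and the dominant
terms are expanded at each end of the synchronizable regime. A closed
form is known when the equation has only one non-zero delay time
\cite{Kuchler1992}.

In this Letter, we replace these steps by a single calculation in the
time domain. We write down a weighted sum of squares whose rate of
decrease is the square of the solution. The system is synchronizable
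exactly when the weights are positive, and the sum of the weights
gives the steady-state fluctuations. Beyond elementary calculus, we
need only the Fourier series of a square wave and the inequality
$|\sin nx|\le n|\sin x|$.

Quadratic functionals with a prescribed derivative are a classical
tool for delay equations \cite{Huang1989,Kharitonov2003}, and testing
stability by their positivity is also a known idea \cite{Egorov2014}.
Closest in spirit is the work of Mondi\'e \cite{Mondie2012}, who
recovered the single-delay stability region in this way. With several
delays, the functional is normally found from a boundary-value problem
if the delays are commensurate, and approximated otherwise (see
Ref.~\cite{Aleksandrova2026}). Our contribution is that for two delays
of equal weight it has an explicit diagonal form, whatever their
ratio. We have not found this form, or the resulting series for the
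fluctuations, in the literature.

\section{The Two-Node Model and Its Synchronization Threshold}

In the model of Ref.~\cite{Hunt2011}, the states of the two nodes obey
\begin{equation}
\partial_t h_i(t)=-\lambda\,[h_i(t-\tau_{\rm o})
-h_j(t-\tau_{\rm o}-\tau_{\rm tr})]+\eta_i(t)\;,
\qquad \{i,j\}=\{1,2\}\;,
\end{equation}
with $h_i(t)=0$ for $t\le0$. Here $\lambda>0$ is the coupling,
$\tau_{\rm o}\ge0$ and $\tau_{\rm tr}\ge0$ are the local and
transmission delays, and the centered white noise satisfies
$\langle\eta_i(t)\eta_j(t')\rangle=2D\delta_{ij}\delta(t-t')$ with
$D>0$. We assume $\tau\equiv\tau_{\rm o}+\tau_{\rm tr}>0$ and write
\begin{equation}
\gamma=\frac{\tau_{\rm o}}{\tau}\;,\qquad
\Lambda=\lambda\tau\;,\qquad
L=(1+\gamma)\tau\;,\qquad
\beta=\frac{\pi\gamma}{1+\gamma}\in[0,\pi/2]\;.
\end{equation}
The difference $u=h_2-h_1$ satisfies
\begin{equation}
\partial_t u(t)=-\lambda u(t-\gamma\tau)-\lambda u(t-\tau)+\xi(t)\;,
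\label{u_eq}
\end{equation}
where $\langle\xi(t)\xi(t')\rangle=4D\delta(t-t')$. The pair is called
synchronizable if $\langle u^2(t)\rangle$ has a finite limit
$\langle u^2(\infty)\rangle$. In this section we prove that,
\emph{for every $0\le\gamma\le1$, the pair is synchronizable if and
only if}
\begin{equation}
\Lambda<\Lambda_{\rm c}(\gamma)\equiv\frac{\pi}{2(1+\gamma)\sin\beta}
=\frac{\pi}{2(1+\gamma)\cos\big(\frac{\pi}{2}\frac{1-\gamma}{1+\gamma}\big)}\;,
\label{threshold}
\end{equation}
with $\Lambda_{\rm c}(0)=\infty$.

Consider the deterministic equation
\begin{equation}
\dot y(t)=-\lambda y(t-\gamma\tau)-\lambda y(t-\tau)+\varphi(t)\;,
\qquad t>0\;,
\label{y_eq}
\end{equation}
with $y=0$ for $t<0$, a given real value $y(0)$, and a real force
$\varphi$ which is continuous on $[0,L]$ and zero elsewhere. Stepwise
integration gives a unique solution, continuous and piecewise $C^1$
for $t\ge0$. Let $K$ be the solution with $K(0)=1$ and $\varphi=0$.
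By linearity $u(t)=\int_0^tK(t-t')\xi(t')\,dt'$, so that
\begin{equation}
\langle u^2(t)\rangle=4D\int_0^tK^2(t')\,dt'\;.
\label{u2_K}
\end{equation}
Thus, synchronizability means that $K$ is square integrable.

At time $t\ge0$, part of the future velocity $\dot y(t+\theta)$ is
already decided, namely
\begin{equation}
p_t(\theta)=\varphi(t+\theta)
-\lambda\sum_{d}y(t+\theta-d)\,\mathbf{1}_{\theta<d}\;,
\qquad 0<\theta<L\;.
\end{equation}
The sum has the two terms $d=\gamma\tau$ and $d=\tau$. For $n=0$ and
for $n=1,3,5,\dots$, put $\omega_n=n\pi/L$ and define the amplitudes
\begin{align}
X_n(t)&=y(t)+\int_0^Le^{-i\omega_n\theta}p_t(\theta)\,d\theta
\label{X_def}\\
&=y(t)+\int_t^\infty e^{i\omega_n(t-r)}\varphi(r)\,dr
-\lambda\sum_d\int_{t-d}^te^{i\omega_n(t-d-r)}y(r)\,dr\;.\nonumber
\end{align}
(This is the standard pairing of the state of a delay equation with an
exponential \cite{Hale1993}, taken here at fixed frequencies instead
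of at characteristic roots.) When the second line is differentiated,
$\varphi(t)$ and the delayed values $y(t-d)$ cancel by
Eq.~(\ref{y_eq}), leaving
\begin{equation}
\dot X_n=i\omega_nX_n-g(i\omega_n)\,y\;,\qquad
g(s)\equiv s+\lambda e^{-\gamma\tau s}+\lambda e^{-\tau s}\;.
\label{X_eq}
\end{equation}
We have $g(0)=2\lambda$. Since $\omega_n\gamma\tau=n\beta$ and
$\omega_n\tau=n\pi-n\beta$, for odd $n$ the coefficient is purely
imaginary,
\begin{equation}
g(i\omega_n)=i\rho_n\;,\qquad \rho_n=\omega_n-2\lambda\sin n\beta\;.
\label{rho}
\end{equation}
Therefore
\begin{equation}
\frac{d}{dt}X_0^2=-4\lambda\,yX_0\;,\qquad
\frac{d}{dt}|X_n|^2=-2\rho_n\,y\,{\rm Im}X_n\quad(n\ {\rm odd})\;.
\label{squares}
\end{equation}

Next, we recover $y$ from the amplitudes. By Eq.~(\ref{X_def}),
$X_0=y+\int_0^Lp_t\,d\theta$ and
${\rm Im}X_n=-\int_0^Lp_t\sin\omega_n\theta\,d\theta$. The square-wave
series $\frac4\pi\sum_{n\,{\rm odd}}n^{-1}\sin\omega_n\theta$
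converges to $1$ in mean square on $(0,L)$. Integrating it against
$p_t$ gives
\begin{equation}
y=X_0+\frac4\pi\sum_{n\,{\rm odd}}\frac{{\rm Im}X_n}{n}\;.
\label{recover}
\end{equation}
The convergence is uniform on each interval $0\le t\le T$, because
$p_t$ is uniformly bounded there. Suppose that no $\rho_n$ vanishes.
Multiplying Eq.~(\ref{recover}) by $y$ and integrating term by term
with Eq.~(\ref{squares}), we obtain the energy identity
\begin{equation}
\int_0^Ty^2\,dt=Q(0)-Q(T)\;,\qquad
Q\equiv\frac{X_0^2}{4\lambda}
+\frac2\pi\sum_{n\,{\rm odd}}\frac{|X_n|^2}{n\rho_n}\;.
\label{energy}
\end{equation}
The series converges absolutely, since $1/(n\rho_n)={\cal O}(n^{-2})$
and $|X_n|\le|y|+\int_0^L|p_t|\,d\theta$.

If $y$ is square integrable, then so is $\dot y$, by
Eq.~(\ref{y_eq}). Hence $y^2$ has an integrable derivative and tends
to a limit, which must be zero. By Eq.~(\ref{X_def}), $X_n(t)\to0$
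uniformly in $n$. If in addition no $\rho_n$ vanishes, then $Q(T)\to0$
and
\begin{equation}
\int_0^\infty y^2\,dt=Q(0)\;.
\label{total}
\end{equation}

Both directions of the threshold now follow, because
Eq.~(\ref{threshold}) is precisely the condition $\rho_1>0$. First,
let $\rho_1>0$. From $\sin n\beta\le n\sin\beta$ we get
$\rho_n\ge n\rho_1>0$, so $Q\ge0$. With $y=K$, Eq.~(\ref{energy})
gives $\int_0^TK^2dt\le Q(0)$ for all $T$, and the pair is
synchronizable.

Conversely, let $K$ be square integrable. For $y=K$ we have $X_n(0)=1$
and $X_n(t)\to0$, so Eq.~(\ref{squares}) shows that no $\rho_n$
vanishes. Now take $y(0)=0$ and $\varphi(t)=\cos\omega_1t$ on $[0,L]$.
The solution is the convolution $y=K*\varphi$. It is square
integrable, and it is not identically zero because $\varphi$ is not.
Here $p_0=\varphi$, so Eq.~(\ref{X_def}) gives $X_1(0)=L/2$ and
$X_n(0)=0$ for $n=0,3,5,\dots$. By Eq.~(\ref{total}),
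\begin{equation}
0<\int_0^\infty y^2\,dt=\frac{L^2}{2\pi\rho_1}\;.
\end{equation}
Thus $\rho_1>0$, which completes the proof of Eq.~(\ref{threshold}).

\section{The Exact Scaling Function and Its Asymptotics}

The steady-state fluctuations are given by Eqs.~(\ref{u2_K}) and
(\ref{total}) with $y=K$, for which every $X_n(0)$ equals $1$. Writing
$\rho_n=\omega_n(1-\kappa_n\Lambda)$, we find that, \emph{for
$0\le\gamma\le1$ and $0<\Lambda<\Lambda_{\rm c}(\gamma)$,}
\begin{equation}
\langle u^2(\infty)\rangle=D\tau f(\gamma,\Lambda)\;,\qquad
f=\frac1\Lambda+\frac{8(1+\gamma)}{\pi^2}
\sum_{n\,{\rm odd}}\frac{1}{n^2(1-\kappa_n\Lambda)}\;,
\label{f_exact}
\end{equation}
where
\begin{equation}
\kappa_n=\frac{2(1+\gamma)\sin n\beta}{n\pi}\;,\qquad
|\kappa_n|\le\kappa_1=\frac1{\Lambda_{\rm c}}\;.
\end{equation}
This is the scaling form of Ref.~\cite{Hunt2011}, with an explicit
series in place of the formal sum over pairs of roots. The behavior at
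both ends of the synchronizable regime can be read off from it.

As $\Lambda\to0$, we have
$(1-\kappa_n\Lambda)^{-1}=1+{\cal O}(\Lambda)$ uniformly in $n$. Since
$\sum_{n\,{\rm odd}}n^{-2}=\pi^2/8$,
\begin{equation}
f=\frac1\Lambda+(1+\gamma)+{\cal O}(\Lambda)\;.
\label{f_small}
\end{equation}

For the other end, fix $0<\gamma\le1$. For $n\ge3$, the ratio
$\sin n\beta/\sin\beta=\sum_{j=0}^{n-1}e^{i(n-1-2j)\beta}$ is a sum of
$n$ numbers of unit modulus which are not all equal, so
$|\kappa_n|<\kappa_1$. Since also $\kappa_n\to0$, we have
$\sup_{n\ge3}|\kappa_n|\Lambda_{\rm c}<1$. The terms with $n\ge3$
therefore have a bounded sum as $\Lambda$ increases to
$\Lambda_{\rm c}$, and the term $n=1$ gives
\begin{equation}
f=\frac{c_1(\gamma)}{\Lambda_{\rm c}-\Lambda}+{\cal O}(1)\;,\qquad
c_1(\gamma)=\frac{8(1+\gamma)\Lambda_{\rm c}}{\pi^2}
=\frac{4}{\pi\sin\beta}\;.
\label{f_critical}
\end{equation}
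This is the amplitude found in Ref.~\cite{Hunt2011}, in a shorter form
(see Appendix A).

Finally, $1/\Lambda$ is strictly convex, and each term of the series
is convex on $0<\Lambda<\Lambda_{\rm c}$. For $0<\gamma\le1$, $f$ is
thus strictly convex and diverges at both ends, so \emph{it has
exactly one minimum}. In Ref.~\cite{Hunt2011} this was inferred from
simulations and from an approximate formula. For $\gamma=0$ all
$\kappa_n$ vanish, and $f=1/\Lambda+1$ has no minimum.

\section{Discussion and Summary}

The different roles of the two delays are easily seen in the original
variables. For $\tau_{\rm o}>0$ we have
\begin{equation}
\kappa_n\Lambda=2\lambda\tau_{\rm o}\,\frac{\sin n\beta}{n\beta}\;,
\qquad
\beta=\frac{\pi\tau_{\rm o}}{2\tau_{\rm o}+\tau_{\rm tr}}\;,
\end{equation}
and the pair is synchronizable if and only if
$\lambda\tau_{\rm o}<\beta/(2\sin\beta)$. This bound decreases from
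$\pi/4$ at $\tau_{\rm tr}=0$ to $1/2$ as $\tau_{\rm tr}\to\infty$,
which recovers the two limits of the phase boundary in
Ref.~\cite{Hunt2011}.

For fixed $\lambda$ and $\tau_{\rm o}$ with $\lambda\tau_{\rm o}<1/2$,
each $\kappa_n\Lambda$ is at most $2\lambda\tau_{\rm o}$ and tends to
this value as $\tau_{\rm tr}\to\infty$. Dominated convergence in
Eq.~(\ref{f_exact}) then gives
\begin{equation}
\lim_{\tau_{\rm tr}\to\infty}
\frac{\langle u^2(\infty)\rangle}{\tau_{\rm tr}}
=\frac{D}{1-2\lambda\tau_{\rm o}}\;.
\end{equation}
This confirms the linear growth predicted in Ref.~\cite{Hunt2011} and
gives its exact slope. The slope stated there comes from an
approximate scaling function, which retains only the pole $n=1$ of the
series (Appendix A). In the present limit every term contributes to
the singularity, and the first carries only a fraction $8/\pi^2$ of
the total.

In summary, the threshold, the scaling function, its two
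singularities, and the uniqueness of the optimal coupling all follow
from Eq.~(\ref{energy}). The argument relies on the equal weights of
the two delayed terms in Eq.~(\ref{u_eq}), which make $g(i\omega_n)$
imaginary at all odd harmonics at once. The modes of larger networks
generally have unequal weights \cite{Hunt2012}, and we make no claim
about that case.

\appendix

\section{Comparison with the Characteristic-Root Approach}

Nothing in this Appendix is needed for the proofs above. Its purpose
is to connect them with the expressions used in Ref.~\cite{Hunt2011}.

The critical amplitude is given there by
\begin{equation}
\frac{4}{c_1}=(1+\gamma)\Lambda_{\rm c}
\left[1+\cos\Big(\pi\frac{1-\gamma}{1+\gamma}\Big)\right]
-\cos\frac{\pi}{1+\gamma}-\cos\frac{\gamma\pi}{1+\gamma}\;.
\end{equation}
The three angles are $\pi-2\beta$, $\pi-\beta$, and $\beta$. The last
two cosines cancel, and the rest equals
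$2(1+\gamma)\Lambda_{\rm c}\sin^2\beta=\pi\sin\beta$, in agreement
with Eq.~(\ref{f_critical}).

For $0<\gamma\le1$, Ref.~\cite{Hunt2011} also proposes, by the
matching heuristic of Ref.~\cite{Hod2010}, the approximation
\begin{equation}
f_{\rm app}=\frac1\Lambda+\frac{c_1}{\Lambda_{\rm c}-\Lambda}+c_2\;,
\qquad
c_2=1+\gamma-\frac{c_1}{\Lambda_{\rm c}}
=(1+\gamma)\Big(1-\frac{8}{\pi^2}\Big)\;.
\end{equation}
This is Eq.~(\ref{f_exact}) with the terms $n\ge3$ frozen at
$\Lambda=0$, so its error is
\begin{equation}
f-f_{\rm app}=\frac{8(1+\gamma)}{\pi^2}
\sum_{n=3,5,\dots}\frac1{n^2}\,\frac{\kappa_n\Lambda}{1-\kappa_n\Lambda}\;.
\end{equation}
With $x=\Lambda/\Lambda_{\rm c}$, the last fraction lies between
$-1/2$ and $1/(1-x)$. Hence $-c_2/2\le f-f_{\rm app}\le c_2/(1-x)$.
Since $f_{\rm app}$ exceeds both $1+\gamma$ and
$8(1+\gamma)/[\pi^2(1-x)]$, it follows that
\begin{equation}
\frac12+\frac4{\pi^2}\le\frac{f}{f_{\rm app}}\le\frac{\pi^2}{8}
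\end{equation}
throughout the synchronizable regime. The ratio thus always lies
between $0.90$ and $1.24$.

Lastly, Eq.~(\ref{threshold}) holds if and only if all zeros of $g$
have negative real part. Suppose that $g(s)=0$ with ${\rm Re}\,s\ge0$.
Equations~(\ref{X_def}) and (\ref{X_eq}) remain valid with $s$ in
place of $i\omega_n$, and for $y=K$ they give the amplitude $e^{st}$.
This does not tend to zero, so $K$ is not square integrable. Suppose
instead that $g$ has no such zero. Then $|g(s)|\ge|s|-2\lambda$
implies $|1/g(s)|\le{\rm const}/(1+|s|)$ for ${\rm Re}\,s\ge0$. By the
Paley--Wiener theorem \cite{Rudin1987}, a function which is analytic
for ${\rm Re}\,s>0$ and has uniformly bounded square integrals along
vertical lines is the Laplace transform of a square-integrable
function on $(0,\infty)$. Since $K$ grows at most exponentially and
has Laplace transform $1/g$ for large ${\rm Re}\,s$, it is square
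integrable.

\end{document}
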